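\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mU}{\mathsf{U}}
\newcommand{\mR}{\mathsf{R}}

\title{A Simpler Hardness Proof for Time-Optimal\\ Multi-Agent Path Finding on 2D Grids with Holes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-Agent Path Finding (MAPF) asks for collision-free paths that take a set of agents to their targets.
Geft (2023) proved that minimizing makespan or flowtime is NP-complete on 2D grids with holes, even with only three directions of motion and two teams of interchangeable agents.
On such grids, with three directions, it is also NP-complete to decide whether all agents can follow shortest paths without waiting.
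We give a simpler proof of this theorem in full.
The original reduction converts a normalized planar drawing of a formula into nested gadgets.
Ours needs neither planarity nor a drawing.
The workspace is a union of staircase paths, one per occurrence of a variable, all given by a single expression.
Agents that make no detours cannot switch staircases at a crossing, and two agents from opposite teams collide exactly when they step onto their staircases at the same time.
One instance serves both objectives and all variants.
\end{abstract}

\section{Introduction}

In Multi-Agent Path Finding (MAPF), agents move through a graph from their starts to their targets and must avoid one another on the way.
The graph is often a 2D grid with obstacles, as in models of automated warehouses.
We consider the two usual measures of time:
\begin{itemize}
\item \emph{Makespan}: the latest arrival time of an agent.
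\item \emph{Flowtime}, or \emph{sum-of-costs}: the sum of the arrival times.
\end{itemize}
Both are NP-hard to minimize, even under strong restrictions.
Hardness proofs for restricted cases help to identify the source of the difficulty, and they do so best when little of the argument is spent on layout.
The aim of this paper is to give such a proof for grids.

\subsection{Previous work and remaining questions}

Hardness was first shown for general graphs \citep{Surynek10,YuLaValle13}, then for planar graphs \citep{Yu16}, and then for grids \citep{Banfi17,Demaine19}.
For makespan, it holds on grids even when the bound is a constant \citep{Eiben23}.
\citet{Geft23} proved that on grids with holes three directions of motion are enough, and that this remains so for the following two variants.

\paragraph{Colored MAPF.}
The agents form teams, and a target may be filled by any member of its team.
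Geft's theorem gives hardness with two teams, for both objectives.

\paragraph{Individually optimal solutions.}
Here one asks only whether every agent can arrive as early as it would if it were alone.
Geft's theorem shows that this special case of flowtime minimization is already hard.

\medskip
More recent results concern other graphs.
\citet{Geft26} proves hardness of both objectives for two teams on subdivided stars, whose unbounded degree prevents them from being subgraphs of the grid.
\citet{Ma26} proves hardness of flowtime for a single team on general graphs, when agents stay at their targets.
For the full grid theorem, the only earlier proof we know of is the original one.

That proof spends most of its effort on geometry.
It starts from a rectilinear drawing of a \textsc{Monotone Planar 3-SAT} formula \citep{deBergKhosravi10}, normalized to have one outermost clause on each side \citep{Agarwal21}.
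It sizes the clause gadgets by their nesting level, represents the variables by long channels, and adds paths that lead agents out through the nested gadgets on the far side.
We ask whether this machinery can be avoided.

\begin{table}[t]
\centering
\small
\begin{tabular}{lll}
\toprule
 & \citet{Geft23} & This paper\\
\midrule
Base problem & \textsc{Monotone Planar 3-SAT} & \textsc{Monotone 3-SAT}\\
Drawing of the formula & rectilinear, one root clause per side & none\\
Components & clause gadgets, variable channels, & one path per occurrence\\
 & backwards paths, openings & of a variable\\
Layout & by recursion on the nesting of clauses & explicit coordinates\\
Makespan & modified instance & same instance\\
Agents & one per clause & one per clause\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\end{table}

\subsection{Contribution}

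We reprove Geft's hardness theorem by representing each variable as a \emph{departure time}.
An agent walks along the left edge of the workspace and chooses when to turn onto a staircase that leads to the right edge.
One team climbs and the other descends.
Two opposing agents that turn at the same time remain in a common column, so they collide.
Agents that turn at different times miss each other.
Staircases may therefore cross freely, and the formula need not be planar.
Table~\ref{tab:compare} compares the two proofs.
The only external result that we use is the NP-hardness of \textsc{3-SAT}.

Several ideas come from earlier work.
From \citet{Geft23}, who builds on \citet{Yu16}, we keep the logic of the reduction: there is one agent per monotone clause, the teams are given by the signs, and opposing agents must not choose the same variable.
\citet{Demaine19} already used timing to reduce non-planar \textsc{Monotone 3-SAT} to makespan minimization on a grid, with several types of agents.
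The potential argument in the proof of Theorem~\ref{thm:main} is standard; a one-team form appears as Lemma~4 of \citet{Ma26}.
Scaling a grid drawing by two is also standard; see, e.g., \citet{Bousquet26}.
What we add is the staircase construction and its two properties, Lemmas~\ref{lem:routes} and~\ref{lem:collide}.

\section{Problem Definition}

We use the model of \citet{Stern19}.
A \emph{2D grid with holes} is an explicitly given rectangle of cells, each either free or an obstacle.
Its graph $G=(V,E)$ has the free cells as vertices, with an edge between any two that share a side.
Agents $r_1,\dots,r_N$ have distinct starts $s_i$ and distinct targets $g_i$.
In one time step, each agent waits or moves along an edge.
Two agents have a \emph{vertex conflict} if they occupy one cell at the same time, and an \emph{edge conflict} if they exchange cells in one step.
A \emph{solution} brings every agent to its target without conflicts.
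The \emph{arrival time} of an agent is the first time from which it stays at its target.
The decision problems ask for a solution whose makespan or flowtime is at most a given bound.

A solution is \emph{individually optimal} if the arrival time of each $r_i$ is the distance from $s_i$ to $g_i$.
In the \emph{three-direction} variant, only moves up, down and right are allowed.
Any other choice of three directions is a rotation of this one.

\paragraph{$2$-colored MAPF.}
The problem above is called \emph{labeled}.
In the $2$-colored problem the agents are split into two teams, and each team may fill its targets in any order.
Every labeled solution is thus a $2$-colored solution with the same cost.

\section{Hardness Results}

\begin{theorem}[\citealp{Geft23}]\label{thm:main}
On 2D grids with holes and with three directions of motion, labeled MAPF is NP-complete for makespan and for flowtime. In the same setting, so are:
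\begin{enumerate}[label=(\roman*)]
\item $2$-colored MAPF, for either objective;
\item deciding whether a labeled instance has an individually optimal solution.
\end{enumerate}
All these problems are also NP-hard when four directions are allowed.
\end{theorem}

\paragraph{\textsc{Monotone 3-SAT}.}
The input is a formula $\phi$ with variables $z_1,\dots,z_n$ and clauses $C_1,\dots,C_m$, each with one to three literals.
Every clause is \emph{positive} (no literal is negated) or \emph{negative} (every literal is negated).
\textsc{3-SAT} \citep{Cook71} reduces to this problem in a well-known way: for each variable $z$, replace $\neg z$ throughout by a new variable $z'$, and then add the clause $(\neg z\lor\neg z')$.

\paragraph{Reduction outline.}
Each clause $C_i$ gets an agent $r_i$ of the same sign, and the two signs are the two teams.
The agent has one \emph{route} for each variable in its clause.
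A move is \emph{forward} if it goes right or up for a positive agent, and right or down for a negative agent.
The cost bound will allow only forward moves.
We show that forward moves confine an agent to one of its routes, and that opposing agents collide exactly when their routes belong to the same variable.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.25,
  posroute/.style={green!55!black,line width=2.4pt,line cap=rect},
  negroute/.style={red,line width=0.9pt,line cap=rect}]
\draw[gray,dashed] (-2,0) -- (22,0) node[right] {\small $y=0$};
\foreach \lev in {-6,-3}{
  \foreach \col in {0,...,19}{
    \draw[posroute] (\col,\lev+\col) -- ++(1,0) -- ++(0,1);}}
\draw[posroute] (0,-9) -- (0,-3) (20,14) -- (20,17);
\foreach \lev in {15,12}{
  \foreach \col in {0,...,19}{
    \draw[negroute] (\col,\lev-\col) -- ++(1,0) -- ++(0,-1);}}
\draw[negroute] (0,18) -- (0,12) (20,-5) -- (20,-8);
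\fill (0,-9) circle (0.4) (0,18) circle (0.4);
\draw[fill=white] (20,17) circle (0.4) (20,-8) circle (0.4);
\node[left] at (-0.3,-9) {$s_1$};
\node[left] at (-0.3,18) {$s_2$};
\node[right] at (20.3,17) {$g_1$};
\node[right] at (20.3,-8) {$g_2$};
\node[left] at (-0.3,-6) {\small $z_1$};
\node[left] at (-0.3,-3) {\small $z_2$};
\node[left] at (-0.3,15) {\small $z_1$};
\node[left] at (-0.3,12) {\small $z_2$};
\draw (8,4.5) circle (0.85) (11,4.5) circle (0.85);
\end{tikzpicture}
\caption{The whole graph $H$ for $C_1=(z_1\lor z_2)$, thick green, and $C_2=(\neg z_1\lor\neg z_2)$, thin red.
If the agents choose the same variable, they collide at a circled crossing.
Otherwise they pass their crossing at different times.}
\label{fig:construction}
\end{figure}

\paragraph{The details.}
Put $h=3n+3$ and $w=mh+2$, and write $\mR$ and $\mU$ for unit moves right and up.
If $C_i$ is positive, then for each variable $z_k$ in $C_i$, \emph{route $k$} of $r_i$ is the lattice path
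\[
\mU^{3k}\,(\mR\mU)^{w}\,\mU^{3(n-k)}
\qquad\text{from } s_i=(0,\,-ih) \text{ to } g_i=(w,\;w+3n-ih).
\]
If $C_i$ is negative, we use the same definition and reflect it in the $x$-axis.
Positive agents thus start below the axis and end above it, and negative agents do the opposite.
Let $H$ be the graph formed by the vertices and edges of all routes; see Figure~\ref{fig:construction}.

The workspace $G$ is $H$ scaled by two.
Its free cells are $2p$ for each vertex $p$ of $H$ and $p+q$ for each edge $pq$ of $H$.
By parity, two adjacent free cells are of different kinds, and the only neighbors of $p+q$ with both coordinates even are $2p$ and $2q$.
Hence $G$ is exactly $H$ with every edge subdivided once.
We keep the names of the starts, targets and routes in $G$.
There every route has length $T=6n+4w$, and it is a shortest path because all its moves are forward.

\paragraph{Size of the construction.}
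There are $m$ agents and at most $3m$ routes.
The workspace has $O(nm^2)$ free cells in a rectangle with sides $O(nm)$, so it can be written down in polynomial time.

\paragraph{Correctness.}
In $H$, call $y-x$ the \emph{level} of the point $(x,y)$, and call the columns $0<x<w$ \emph{inner}.
We record three facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item In the inner columns, route $k$ of a positive agent $r_i$ is a \emph{staircase}: it consists of all points of levels $d-1$ and $d$, where $d=3k-ih$, and all grid edges between them.
Different positive routes have different values of $d$, all multiples of $3$.
So the positive staircases are pairwise disjoint, and by symmetry so are the negative ones.
\item The routes of a positive agent $r_i$ use only levels in $[-ih,\,3n-ih]$.
These intervals are disjoint, so routes of different agents in one team never meet.
\item The intervals in (F2) lie in $[-mh,-3]$.
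At a point common to a positive and a negative route, both $y-x$ and $-y-x$ lie in this range.
Adding them gives $3\le x\le w-2$.
\end{enumerate}

\begin{lemma}\label{lem:routes}
If $r_i$ goes from $s_i$ to any target of its team by forward moves, then its path is one of its own routes.
\end{lemma}

\begin{proof}
Since $G$ is a subdivision of $H$, we may argue in $H$.
By symmetry, let $r_i$ be positive, and let $H_i$ be the union of its routes.
Suppose that the path has a first edge $pq$ outside $H_i$, traversed from $p$ to $q$.
By (F2) this edge lies on a negative route, so by (F3) both $p$ and $q$ are in inner columns.

The point $p$ is on a staircase of $r_i$, say with levels $d-1$ and $d$.
As $pq$ is not on that staircase, $q$ has level $d-2$ or $d+1$, which is $1$ modulo $3$.
By (F1), $q$ is on no positive staircase and on just one negative staircase.
So $q$ has exactly two edges, which point either left and down, or up and right.
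In the first case no forward move leaves $q$, and in the second no forward move enters it.
Since $q$ is not a target, this is a contradiction.

The path therefore stays in $H_i$, and by (F2) it ends at $g_i$.
The graph $H_i$ consists of two vertical segments, in columns $0$ and $w$, joined by disjoint staircases.
A forward path from $s_i$ to $g_i$ uses exactly one of these staircases, so it is a route.
\end{proof}

\begin{lemma}\label{lem:collide}
Let a positive agent follow its route $k$ and a negative agent its route $\ell$ in $G$, both without waiting.
They have a conflict if and only if $k=\ell$.
\end{lemma}

\begin{proof}
If $k=\ell$, the agents move right in the same time steps, so they are always in the same column.
The height of the negative agent minus that of the positive agent starts positive and even, drops by $0$ or $2$ in each step, and ends negative.
At some time it is zero, which is a vertex conflict.

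Let $k\ne\ell$.
By (F3), any cell shared by the two routes is in a column $x$ of $G$ with $0<x<2w$.
Up to reflection, route $k$ begins in $G$ with $\mU^{6k}(\mR\mR\mU\mU)^w$.
Its agent is therefore in column $x$ only at times in $[6k+2x-2,\;6k+2x]$.
The windows for $k$ and $\ell$ are at least four steps apart, so there is no conflict.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item The formula $\phi$ is satisfiable.
\item There is a labeled three-direction solution in which every agent arrives at time $T$.
\item There is a $2$-colored solution, with all four directions allowed, of flowtime at most $mT$.
\end{enumerate}
This gives all the hardness claims at once.
Indeed, take $T$ as the makespan bound and $mT$ as the flowtime bound, and recall that each $s_i$ is at distance $T$ from $g_i$.
For every problem in the theorem, (b) implies that the answer is yes, and a yes answer implies (c).

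\emph{(a) implies (b).}
Fix a satisfying assignment.
Send each agent, without waiting, along the route of a variable that satisfies its clause.
Teammates never meet, by (F2).
Positive agents choose true variables and negative agents choose false ones, so opposing agents have no conflict by Lemma~\ref{lem:collide}.

\emph{(b) implies (c).} The same solution works.

\emph{(c) implies (a).}
Give an agent in cell $(x,y)$ the \emph{potential} $x+y$ if it is positive, and $x-y$ if it is negative.
The total potential must rise by $mT$, since its final value does not depend on the order in which each team fills its targets.
A forward move raises it by one, a wait leaves it unchanged, and any other move lowers it.
The agents spend at most $mT$ steps in total up to their arrivals, so each of these steps is a forward move.
By Lemma~\ref{lem:routes}, every agent follows one of its own routes, without waiting.
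Set $z_k$ to true exactly when some positive agent follows its route $k$.
This satisfies the positive clauses.
If a negative agent follows its route $\ell$, then $z_\ell$ is false by Lemma~\ref{lem:collide}, so its clause is satisfied too.

\emph{Membership in NP.}
For completeness, we check that three-direction instances have short certificates.
No agent moves left, so at most $N|V|$ time steps of a solution contain a horizontal move.
During a stretch without such moves, the agents in each vertical corridor keep their order.
Replace each maximal such stretch that is longer than $|V|$ by $|V|$ steps in which every agent walks directly from its initial height $a$ to its final height $b$ and then waits.
Its height after $t$ steps is the median of $a-t$, $b$ and $a+t$, which strictly increases when both $a$ and $b$ do.
So the order is preserved and no conflict arises.
No arrival time increases, and the resulting solution has $O(N|V|^2)$ steps.
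\end{proof}

The reduction is insensitive to the other common conflict rules \citep{Stern19}.
The implication from (c) to (a) uses only vertex conflicts.
In the solution built for (b), visits of different agents to a cell are at least four steps apart.
Hardness therefore persists if an agent may not enter a cell that is just being vacated, or if rotations along cycles are forbidden.

\section{Discussion and Conclusion}

We have derived the hardness theorem of \citet{Geft23} from \textsc{3-SAT} using one family of explicit paths.
Planarity of the formula is unnecessary for two reasons.
An agent that turns onto a staircase of the other team has no forward move at the next corner.
Also, whether two opposing agents meet at a crossing depends only on their departure times, and not on where the crossing is.

The proof also shows how little choice is needed for hardness.
By Lemma~\ref{lem:routes}, each agent in our labeled instances has at most three shortest paths.
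If every agent has at most two, the existence of an individually optimal solution is a \textsc{2-SAT} problem: one Boolean variable per agent selects its path, and one clause excludes each conflicting pair of paths.
Thus three is the smallest number of shortest paths per agent for which this question is NP-hard, unless $\mathrm{P}=\mathrm{NP}$.

Like the original reduction, ours depends on agents that move in opposite vertical directions.
It says nothing about motion in only two directions, for which \citet{Geft23} gives a separate algorithm that finds individually optimal solutions.

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2021)]{Agarwal21}
Agarwal, P.~K.; Aronov, B.; Geft, T.; and Halperin, D. 2021.
On two-handed planar assembly partitioning with connectivity constraints.
In \emph{SODA}.

\bibitem[Banfi et~al.(2017)]{Banfi17}
Banfi, J.; Basilico, N.; and Amigoni, F. 2017.
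Intractability of time-optimal multirobot path planning on 2D grid graphs with holes.
\emph{IEEE Robotics and Automation Letters} 2(4): 1941--1947.

\bibitem[Bousquet et~al.(2026)]{Bousquet26}
Bousquet, N.; El~Sabeh, R.; Mouawad, A.~E.; and Nishimura, N. 2026.
On the complexity of the single-move labeled token routing problem.
arXiv:2610.09084.

\bibitem[Cook(1971)]{Cook71}
Cook, S.~A. 1971.
The complexity of theorem-proving procedures.
In \emph{STOC}, 151--158.

\bibitem[de~Berg and Khosravi(2010)]{deBergKhosravi10}
de~Berg, M.; and Khosravi, A. 2010.
Optimal binary space partitions in the plane.
In \emph{COCOON}.

\bibitem[Demaine et~al.(2019)]{Demaine19}
Demaine, E.~D.; Fekete, S.~P.; Keldenich, P.; Meijer, H.; and Scheffer, C. 2019.
Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch.
\emph{SIAM Journal on Computing} 48(6). arXiv:1801.01689.

\bibitem[Eiben et~al.(2023)]{Eiben23}
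Eiben, E.; Ganian, R.; and Kanj, I. 2023.
The parameterized complexity of coordinated motion planning.
In \emph{SoCG}. arXiv:2312.07144.

\bibitem[Geft(2023)]{Geft23}
Geft, T. 2023.
Fine-grained complexity analysis of multi-agent path finding on 2D grids.
In \emph{SoCS}, 20--28. arXiv:2305.16303.

\bibitem[Geft(2026)]{Geft26}
Geft, T. 2026.
Hardness of multi-agent path finding on trees: A unified approach.
In \emph{ESA}, 157:1--157:15. arXiv:2606.06686.

\bibitem[Ma(2026)]{Ma26}
Ma, H. 2026.
Goal staying makes sum-of-costs anonymous multi-agent path finding NP-hard.
arXiv:2608.28658.

\bibitem[Stern et~al.(2019)]{Stern19}
Stern, R.; Sturtevant, N.~R.; Felner, A.; et~al. 2019.
Multi-agent pathfinding: Definitions, variants, and benchmarks.
In \emph{SoCS}.

\bibitem[Surynek(2010)]{Surynek10}
Surynek, P. 2010.
An optimization variant of multi-robot path planning is intractable.
In \emph{AAAI}, 1261--1263.

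\bibitem[Yu(2016)]{Yu16}
Yu, J. 2016.
Intractability of optimal multirobot path planning on planar graphs.
\emph{IEEE Robotics and Automation Letters} 1(1): 33--40.

\bibitem[Yu and LaValle(2013)]{YuLaValle13}
Yu, J.; and LaValle, S.~M. 2013.
Structure and intractability of optimal multi-robot path planning on graphs.
In \emph{AAAI}.

\end{thebibliography}

\end{document}
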